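\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Ent}{Ent}

\title{Simpler Proofs of the Bennett Inequality and the Sharper Risk Bound for Multi-Task Learning with Multi-Graph Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For multi-task learning with graph-dependent data in each task, Shao and Wu gave a Bennett-type inequality and used it to derive a risk bound of order $\frac{\log n}{n}$. Their inequality rests on a theorem of Bousquet, and their risk bound also passes through a Talagrand-type inequality, peeling and a fixed point. This paper proves both results from first principles, in about a page each and in sharper form. For the Bennett-type inequality, the analytic core reduces to the monotonicity of an exponentially tilted mean. The risk bound follows from an elementary inequality in one variable, applied to one sample at a time, and needs none of the intermediate tools. Finally, we show that the intermediate theorems of the original derivation fail as printed, and we prove corrected versions.
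\end{abstract}

\section{Introduction}

In Multi-Task Learning (MTL), the examples within a task are often dependent. In Macro-AUC optimization, for instance, they are pairs that share instances. Wu, Li and Yin~\cite{wu} modeled this by one dependency graph per task and proved a risk bound of $O(\frac1{\sqrt n})$, with $n$ samples per task.

Shao and Wu~\cite{sw} went further. Their main result is a Bennett-type inequality for multi-graph dependent variables (Theorem~3 there), together with the resulting $O(\frac{\log n}{n})$ bound for kernel classes (Corollary~2 there). The inequality is obtained by quoting Bousquet's theorem~\cite{bousquet02,bousquet03} on each independent set and combining the sets with variance-dependent weights. The risk bound then follows the localization scheme of~\cite{bbm}. This suggests two questions.

\smallskip
\quad\textbf{Q1}: \emph{Does the Bennett-type inequality have a short proof, even without quoting Bousquet's theorem?}

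\quad\textbf{Q2}: \emph{Can the fast rate be reached without the localization scheme?}
\smallskip

\textbf{Contributions.} The answer to both is yes. Table~\ref{tab} compares the routes.
\begin{enumerate}[1.]
\item \textbf{A complete short proof of the Bennett-type inequality} (Theorem~\ref{thm:bennett}). The hypotheses are unchanged, and the factors $\frac45$ and $\frac{25}{16}$ disappear.
\item \textbf{A direct proof of the fast rate} (Theorem~\ref{thm:risk}). It uses no entropy, peeling or fixed point. The constants are explicit, and the eigenvalue term gains a factor $\sqrt K$ for $K$ tasks.
\item \textbf{Corrections to the intermediate results.} Theorems~1, 2 and~4 and Corollary~1 of~\cite{sw} are false as printed (Section~\ref{sec:disc}). Our two main proofs do not need them, and the same lemmas give corrected versions of the three theorems.
\end{enumerate}

\begin{table}[ht]
\centering\small
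\caption{Ingredients of the proofs.}\label{tab}
\begin{tabular}{p{2.5cm}p{6.1cm}p{4.7cm}}
\toprule
Result & In \cite{sw} & Here\\
\midrule
Bennett-type inequality & Bousquet's theorem (quoted), two levels of adaptive weights, a comparison lemma, a bound on the total weight & Lemma~\ref{lem:block} (proved) and H\"older's inequality\\[2pt]
Fast rate & Bennett-type inequality, Talagrand-type inequality, base bound, peeling, kernel estimate, fixed point & Lemma~\ref{lem:offset} (proved), H\"older's inequality, kernel estimate\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Concentration inequalities.} Fractional covers, the adaptive weights and the factor $\frac45$ go back to Janson~\cite{janson}. Ralaivola and Amini~\cite{ra} carried them over to sub-additive functions on one graph. For sums, Pelekis, Ramon and Wang~\cite{prw} removed the factor by H\"older's inequality (see also~\cite{bbt}). We combine independent sets in their way.

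Lemma~\ref{lem:block} is Bousquet's theorem with a slightly weaker hypothesis. The outline of its proof is also his: tensorize entropy, apply a scalar inequality, and integrate. That scalar inequality is usually a separate calculus lemma; see~\cite[Section~12.4]{blm}, or~\cite[Section~3.2.2]{lerasle}, where its proof is omitted. Our addition is to read it as a comparison of two tilted means. This proves it in one line and supplies the integrating factor.

\textbf{Generalization.} Fractional Rademacher complexity is due to~\cite{usunier}, and fast rates for i.i.d.\ MTL appear in~\cite{yousefi}. Localizing by a negative quadratic term is the offset method of Liang, Rakhlin and Sridharan~\cite{lrs}. Kanade, Rebeschini and Va\v{s}kevi\v{c}ius~\cite{krv} obtained exponential tails for it from an exponential Efron--Stein inequality. The form of Lemma~\ref{lem:offset} and its coordinatewise tensorization are modeled on Samson's infimum-convolution inequalities~\cite{samson}. We have not seen its one-variable argument elsewhere. Symmetrization, contraction and splitting the kernel spectrum are standard; see~\cite{bbm}.

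\section{Preliminaries}

\textbf{Notations.} Write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and
\[
\psi(x)=e^x-1-x,\qquad \varphi(x)=(1+x)\log(1+x)-x .
\]
For a function of independent variables, $\E_i$ integrates out the $i$-th one. The $\zeta_i$ are independent uniform signs, independent of the data. Function classes are countable. For the kernel classes below, continuity reduces every supremum to a countable one.

\subsection{Dependency Graph}

For each $k\in[K]$, let $z_{k1},\dots,z_{km_k}$ be random variables with dependency graph $G_k$ and fractional chromatic number $\chi_k=\chi_f(G_k)$.

\begin{definition}[Blocks]
Fix an optimal fractional independent vertex cover of $G_k$. It consists of independent sets $I_{kj}\subseteq[m_k]$, which we call blocks, and weights $\omega_{kj}\in(0,1]$ such that
\[
\sum_{j:\,i\in I_{kj}}\omega_{kj}=1\quad(i\in[m_k]),\qquad \sum_j\omega_{kj}=\chi_k .
\]
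Put $n_{kj}=|I_{kj}|$, so that $\sum_j\omega_{kj}n_{kj}=m_k$.
\end{definition}

All we use about $G_k$ is that the variables within a block are mutually independent. Different blocks and different tasks may depend on each other arbitrarily. We combine them by H\"older's inequality: for any random variables $V_l$ and positive $p_l$ with sum $1$,
\begin{equation}\label{eq:holder}
\log\E\exp\Big(\sum_l p_lV_l\Big)\le\sum_l p_l\log\E e^{V_l}.
\end{equation}

\subsection{Problem Setting}

In MTL with Multi-Graph Dependent data (MTL-MGD), each example $z_{ki}=(x_{ki},y_{ki})$ of task $k$ has law $D_k$. For $f=(f_1,\dots,f_K)$, let $\E f_k$ and $\var f_k$ refer to $D_k$, and put
\[
P_mf=\frac1K\sum_k\frac1{m_k}\sum_if_k(z_{ki}),\qquad Pf=\frac1K\sum_k\E f_k,\qquad
\eps_k=\frac{\chi_k}{m_k},\qquad \eps=\frac1K\sum_k\eps_k .
\]
A hypothesis $h=(h_1,\dots,h_K)\in\cH$ has losses $L_h=(L(\cdot,h_k))_{k\in[K]}$. Let $h^*$ minimize $PL_h$ over $\cH$, and let $\hat h$ minimize $P_mL_h$.

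\section{Main Results}

We state the risk bounds first and the concentration inequalities second. Theorem~\ref{thm:risk} needs only Lemma~\ref{lem:offset}, and Theorem~\ref{thm:bennett} needs only Lemma~\ref{lem:block}.

\subsection{Risk Bounds for MTL-MGD}

\begin{assumption}[Loss function; Assumption 1 of \cite{sw}]\label{as:loss}
There are $\mu,B>0$ such that, for all $h,h'\in\cH$,
\begin{enumerate}[(1)]
\item $|L(z,h_k)-L(z,h_k')|\le\mu|h_k(x)-h_k'(x)|$ for every $k$ and $D_k$-almost every $z=(x,y)$;
\item $P(h-h^*)^2\le B\,P(L_h-L_{h^*})$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Excess risk of kernel classes, proof in Appendix~\ref{pf:risk}]\label{thm:risk}
Let Assumption~\ref{as:loss} hold. Let $\phi$ map into a separable Hilbert space, with $\|\phi(x)\|^2\le\Lambda$. Suppose that every $h\in\cH$ has $h_k=\langle\theta_k,\phi(\cdot)\rangle$ with $\|\theta_k\|\le\tM$. Let $\lambda_{k1}\ge\lambda_{k2}\ge\cdots$ be the eigenvalues of the kernel under $D_k$, that is, of $\Sigma_k=\E[\phi(x_{k1})\otimes\phi(x_{k1})]$. For every $t>0$, with probability at least $1-e^{-t}$,
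\[
P(L_{\hat h}-L_{h^*})\le\frac1K\sum_k\min_{d\ge0}\Bigg(128\mu^2B\,d\,\eps_k+32\mu\tM\sqrt{\eps_k\sum_{l>d}\lambda_{kl}}\Bigg)+16\big(\mu^2B+\mu\tM\sqrt\Lambda\big)\eps t .
\]
\end{theorem}

\begin{remark}
This contains Corollary~2 of~\cite{sw}, which has an unspecified constant and a factor $K^{-1/2}$, instead of $K^{-1}$, on the square roots. Suppose that $m_k=n$, the $\chi_k$ are bounded and $\sum_{l>d}\lambda_{kl}=O(e^{-d})$. Then $d=\lceil\log n\rceil$ gives the rate $O(\frac{\log n+t}{n})$.
\end{remark}

The next two results are the corrected general bounds. As in~\cite{usunier,wu}, we take the supremum separately in each block:
\[
\cR_k(\cF)=\sum_j\frac{\omega_{kj}}{m_k}\,\E\sup_{f\in\cF}\sum_{i\in I_{kj}}\zeta_if_k(z_{ki}),\qquad \cR(\cF)=\frac1K\sum_k\cR_k(\cF).
\]

\begin{proposition}[Base bound, proof in Appendix~\ref{pf:rest}]\label{prop:base}
Suppose $|f_k|\le1$ and $\var f_k\le r$ for all $f\in\cF$ and all $k$, where $r>0$. For every $t>0$, with probability at least $1-e^{-t}$,
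\[
\sup_{f\in\cF}(Pf-P_mf)\le\inf_{\alpha>0}\Big(2(1+\alpha)\cR(\cF)+\frac54\sqrt{2\eps rt}+\Big(\frac23+\frac5{4\alpha}\Big)\eps t\Big).
\]
The same is true of $\sup_f(P_mf-Pf)$.
\end{proposition}

\begin{proposition}[Fixed-point bound, proof in Appendix~\ref{pf:rest}]\label{prop:root}
Suppose $|f_k|\le1$ and $\var f_k\le T(f_k)\le B\,\E f_k$ for all $f\in\cF$ and all $k$. Let $r_k^*>0$ satisfy
\begin{equation}\label{eq:root}
B\,\cR_k\{f\in\cF:T(f_k)\le r\}\le\sqrt{r\,r_k^*}\qquad(r\ge r_k^*),
\end{equation}
and put $\bar r=\frac1K\sum_kr_k^*$. For $M>1$ and $t>0$, with probability at least $1-e^{-t}$, all $f\in\cF$ satisfy
\[
\Big(1-\frac1M\Big)Pf\le P_mf+\frac{65M}{B}\,\bar r+(8BM+4)\,\eps\,(t+\log4).
\]
\end{proposition}

\begin{remark}
Condition~\eqref{eq:root} holds if its left side is dominated by a sub-root function with fixed point $r_k^*$. The constants of Proposition~\ref{prop:base} are at most those of~\cite[Theorem~1]{sw}. For $M\ge2$ and $t\ge1$, those of Proposition~\ref{prop:root} are at most those of~\cite[Theorem~2]{sw}.
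\end{remark}

\subsection{Proof Techniques -- Concentration Inequalities of Multi-graph Dependent Variables}

\textbf{Setup.} Here the $z_{ki}$ need not be identically distributed. Let $Z_{kj}$ be an integrable function of $(z_{ki})_{i\in I_{kj}}$, and put
\[
Z=\sum_{k,j}\omega_{kj}Z_{kj},\qquad W=\sum_{k,j}\omega_{kj}=\sum_k\chi_k .
\]

\begin{assumption}[Sub-additive blocks; Assumption 2 of \cite{sw} with $b_{kj}=b$]\label{as:sub}
For each block and each $i\in I_{kj}$, there are functions $Z_{kj}^{\backslash i}$ and $Y_i$ of the variables of the block, the first not involving $z_{ki}$. With $\Delta_i=Z_{kj}-Z_{kj}^{\backslash i}$ and constants $b,\sigma_{kj}^2$, almost surely
\[
\sum_i\Delta_i\le Z_{kj},\qquad Y_i\le\Delta_i\le1,\qquad Y_i\le b,\qquad \E_iY_i\ge0,\qquad\sum_i\E_iY_i^2\le\sigma_{kj}^2 .
\]
\end{assumption}

\begin{theorem}[Bennett-type inequality, proof in Appendix~\ref{pf:bennett}]\label{thm:bennett}
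Under Assumption~\ref{as:sub}, let $\sigma^2=\sum_{k,j}\omega_{kj}\sigma_{kj}^2$ and $v=(1+b)\E Z+\sigma^2$. Then $v\ge0$, and $Z$ is almost surely constant if $v=0$. If $v>0$, then for every $t>0$,
\begin{align}
\pP(Z\ge\E Z+t)&\le\exp\Big(-\frac vW\,\varphi\Big(\frac tv\Big)\Big),\label{eq:bennett}\\
\pP\Big(Z\ge\E Z+\sqrt{2Wvt}+\frac{Wt}3\Big)&\le e^{-t}.\label{eq:bernstein}
\end{align}
The same holds for arbitrary positive weights $\omega_{kj}$, with $W$ their sum.
\end{theorem}

\begin{remark}
Theorem~3(1) of~\cite{sw} has $\varphi(\frac{tW}{Uv})$ or $\varphi(\frac{4t}{5v})$ in place of $\varphi(\frac tv)$. There $U$ is a sum over blocks of terms at least $\omega_{kj}$, so $U\ge W$. Since $\varphi$ increases, \eqref{eq:bennett} implies both bounds. Theorem~3(2) of~\cite{sw} has the deviation $\sqrt{2cvt}+\frac{2ct}3$ with $c=\frac{25}{16}W$, so it follows from~\eqref{eq:bernstein}.
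\end{remark}

\begin{corollary}[Talagrand-type inequality, proof in Appendix~\ref{pf:rest}]\label{cor:tal}
Suppose $|f_k|\le1$ and $\E f_k(z_{ki})=0$ for all $f\in\cF$, $k$ and $i$. Let
\[
Z_{kj}=\sup_{f\in\cF}\sum_{i\in I_{kj}}f_k(z_{ki}),\qquad \sigma_{kj}^2\ge\sum_{i\in I_{kj}}\sup_{f\in\cF}\E f_k(z_{ki})^2 .
\]
For every $a>1$, the conclusions of Theorem~\ref{thm:bennett} hold with $v=a\,\E Z+\frac{a^2}{4(a-1)}\sigma^2$. In particular they hold with $v=2\E Z+\sigma^2$.
\end{corollary}

\section{Application to Macro-AUC Optimization}

We use the model of~\cite[Section~4]{sw}. There are $\tilde n$ instances, and the smaller class of label $k$ has fixed size $\tau_k\tilde n$. Task $k$ consists of all positive--negative pairs for that label, and these have a common law. Then $m_k=\tau_k(1-\tau_k)\tilde n^2$ and $\chi_k=(1-\tau_k)\tilde n$, so $\eps_k=1/(\tau_k\tilde n)$. A pair has feature $\phi(x^+)-\phi(x^-)$, of squared norm at most $4\Lambda$. Let $\lambda_{kl}$ be the eigenvalues for this feature. Substitution in Theorem~\ref{thm:risk} gives the following.

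\begin{corollary}[Excess risk for Macro-AUC]
Under Assumption~\ref{as:loss}, with probability at least $1-e^{-t}$, the excess risk $P(L_{\hat h}-L_{h^*})$ is at most
\[
\frac1K\sum_k\min_{d\ge0}\Bigg(\frac{128\mu^2Bd+16(\mu^2B+2\mu\tM\sqrt\Lambda)\,t}{\tau_k\tilde n}+32\mu\tM\sqrt{\frac{\sum_{l>d}\lambda_{kl}}{\tau_k\tilde n}}\Bigg).
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

Corollary~\ref{cor:tal} and Propositions~\ref{prop:base} and~\ref{prop:root} differ from Theorems~4, 1 and~2 of~\cite{sw}. The following examples show that those statements have to be changed. Let $\mathcal U$ be the class of indicators of finite unions of rational intervals in $[0,1]$.

\textbf{The supremum in the Talagrand-type inequality.} Theorem~4 of~\cite{sw} takes one supremum outside the sum over blocks. Let $K=1$, let $x_1,\dots,x_n$ be i.i.d.\ uniform on $[-1,1]$, and let $x_{n+i}=\xi x_i$ for a single independent sign $\xi$. The two halves are the blocks. Let $\cF$ consist of the odd step functions with rational breakpoints and values in $\{0,\pm1\}$. Then $\sup_f\sum_{i\le2n}f(x_i)=(1+\xi)n$, which exceeds its mean by $n$ with probability $\frac12$. The claimed bound, with $v=4n$, is $e^{-2n\varphi(1/5)}$.

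\textbf{The supremum in the complexity.} Definition~5 of~\cite{sw} also places the supremum outside. Let $K=1$ and $\cF=\mathcal U$, and repeat each of $n$ i.i.d.\ uniform points $q$ times. That complexity is at most $\frac1q\E|\zeta_1+\dots+\zeta_q|\le q^{-1/2}$, and $\eps=1/n$. Yet $\sup_f(Pf-P_mf)=1$. So Theorem~1 of~\cite{sw} fails for large $n$ and $q$.

\textbf{One fixed point per task.} Theorem~2 of~\cite{sw} uses a single radius for all tasks. We read it uniformly in $f$, as its application to $\hat h$ requires. Give each task $n$ i.i.d.\ uniform points. Let $f_1$ be $0$ or a member of $\mathcal U$ with mean $\frac12$, and let $f_2=\dots=f_K=0$. Take $T(f_k)=\E f_k$ and $B=1$. With either placement of the supremum, the complexity at radius $r$ is $0$ for $r<\frac12$ and at most $\frac1{2K}$ otherwise. It is therefore dominated by $\sqrt r/K$, whose fixed point is $K^{-2}$. But some $f$ always has $P_mf=0$ and $Pf=\frac1{2K}$. For $M=2$ and $t=1$, the theorem would give $\frac1{2K}\le\frac{1408}{K^2}+O(\frac1n)$, which is false for $K=3000$ and large $n$. With absolute loss and zero labels, this $f$ is an empirical minimizer, so Corollary~1 of~\cite{sw} fails as well.

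\section{Conclusion}

The Bennett-type inequality and the fast rate for MTL-MGD each follow from one short lemma about independent variables, and dependence is handled entirely by H\"older's inequality. Both hold in a stronger form than originally stated. The fast rate does not depend on the intermediate theorems that needed correction.

\begin{thebibliography}{99}\small
\bibitem{bbm} P.~Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33 (2005), 1497--1537.
\bibitem{bbt} G.~Batzaya, G.~Bayarmagnai and T.~Tegshjargal. On Bennett--Hoeffding inequalities with higher moments. arXiv:2612.46280.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bousquet02} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Acad. Sci. Paris, Ser. I} 334 (2002), 495--500.
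\bibitem{bousquet03} O.~Bousquet. Concentration inequalities for sub-additive functions using the entropy method. In \emph{Stochastic Inequalities and Applications}, Birkh\"auser, 2003.
\bibitem{janson} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24 (2004), 234--248.
\bibitem{krv} V.~Kanade, P.~Rebeschini and T.~Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
\bibitem{lerasle} M.~Lerasle. Lecture notes: Selected topics on robust statistical learning theory. arXiv:1908.10761.
\bibitem{lrs} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{prw} C.~Pelekis, J.~Ramon and Y.~Wang. H\"older-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204.
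\bibitem{ra} L.~Ralaivola and M.-R.~Amini. Entropy-based concentration inequalities for dependent variables. \emph{ICML}, 2015.
\bibitem{samson} P.-M.~Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007), 321--338.
\bibitem{sw} X.~Shao and G.~Wu. Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv:2502.18167.
\bibitem{usunier} N.~Usunier, M.-R.~Amini and P.~Gallinari. Generalization error bounds for classifiers trained with interdependent data. \emph{NIPS}, 2005.
\bibitem{wu} G.~Wu, C.~Li and Y.~Yin. Towards understanding generalization of Macro-AUC in multi-label learning. \emph{ICML}, 2023.
\bibitem{yousefi} N.~Yousefi, Y.~Lei, M.~Kloft, M.~Mollaghasemi and G.~Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. \emph{J. Mach. Learn. Res.} 19 (2018).
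\end{thebibliography}

\appendix

\section{Background Knowledge}\label{app:back}

We use two textbook facts and include their usual proofs.

\textbf{Tensorization of entropy.} Let $V>0$ be a bounded function of $n$ independent variables, with $\log V$ integrable. Put $\Ent V=\E[V\log(V/\E V)]$, and define $\Ent_i$ likewise from $\E_i$. Then
\begin{equation}\label{eq:tensor}
\Ent V\le\sum_i\E\Ent_iV .
\end{equation}
Indeed, let $V_0=V$, $V_i=\E_iV_{i-1}$ and $q_i=V_{i-1}/V_i$. Then $\Ent V=\sum_i\E[V\log q_i]$ and $\E_iq_i=1$. The inequality $\log y\le y-1$ at $y=q_i\E_i[V]/V$ gives $\E_i[V\log q_i]\le\Ent_iV$.

\textbf{Contraction.} Suppose $|g_i(h)-g_i(h')|\le|\tilde g_i(h)-\tilde g_i(h')|$ for all $i,h,h'$, where $g_i$, $\tilde g_i$ and $A$ are bounded real functions of $h$. Then
\begin{equation}\label{eq:contract}
\E\sup_h\Big(A(h)+\sum_i\zeta_ig_i(h)\Big)\le\E\sup_h\Big(A(h)+\sum_i\zeta_i\tilde g_i(h)\Big).
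\end{equation}
For one sign, the left side equals $\frac12\sup_{h,h'}\big(A(h)+A(h')+|g_1(h)-g_1(h')|\big)$, which proves the claim. For several signs, replace one $g_i$ at a time.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bennett}}\label{pf:bennett}

\begin{lemma}[One block]\label{lem:block}
Let $Z$ be an integrable function of independent variables $X_1,\dots,X_n$. Let $Z_i$ be a function of all of them but $X_i$, and put $\Delta_i=Z-Z_i$. Fix $a>0$ and put $s_i=(\E_i[\Delta_i^2-a\Delta_i])_+$. Suppose that almost surely
\[
\Delta_i\le1,\qquad\E_i\Delta_i\ge0,\qquad\sum_i\Delta_i\le Z,\qquad\sum_is_i\le\sigma^2 .
\]
Then $\log\E e^{\lambda(Z-\E Z)}\le(a\,\E Z+\sigma^2)\psi(\lambda)$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
We have $Z\le Z_i+1\le\E_iZ+1$ for each $i$, hence $Z\le\E Z+n$. Also $\E_i|\Delta_i|\le2$. So all expectations below are finite.

\emph{Step 1: a tilted mean.} Fix $\lambda>0$ and let $g(\lambda)=\lambda+a\psi(\lambda)$. Let $\nu$ be a unit mass at $0$ plus $a$ times Lebesgue measure on $[0,\lambda]$. The mean of $\nu$ tilted by $e^u$ is
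\[
\beta:=\frac{\int ue^u\,d\nu(u)}{\int e^u\,d\nu(u)}=\frac{a(\lambda e^\lambda-e^\lambda+1)}{1+a(e^\lambda-1)}=\lambda-\frac{g(\lambda)}{g'(\lambda)}>0 .
\]
Tilting by $e^{ux}$ with $x\le1$ can only lower the mean. Indeed, $e^{u(x-1)}$ is nonincreasing in $u$, so
\[
\int(u-\beta)e^{ux}\,d\nu(u)\le e^{\beta(x-1)}\int(u-\beta)e^u\,d\nu(u)=0 .
\]
Multiply by $x^2/a$ and evaluate the integral on the left. This gives
\begin{equation}\label{eq:scalar}
\lambda xe^{\lambda x}-e^{\lambda x}+1\le\beta\Big(xe^{\lambda x}+\frac{x^2-ax}a\Big)\qquad(x\le1).
\end{equation}

\emph{Step 2: entropy.} Use $y\log y\ge y-1$ at $y=\E_ie^{\lambda\Delta_i}$, then~\eqref{eq:scalar}, and then $e^{\lambda Z_i}\le e^{\lambda\E_iZ}\le\E_ie^{\lambda Z}$:
\begin{align*}
\Ent_ie^{\lambda Z}=e^{\lambda Z_i}\Ent_ie^{\lambda\Delta_i}
&\le e^{\lambda Z_i}\,\E_i\big[\lambda\Delta_ie^{\lambda\Delta_i}-e^{\lambda\Delta_i}+1\big]\\
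&\le\beta\Big(\E_i[\Delta_ie^{\lambda Z}]+\frac{s_i}ae^{\lambda Z_i}\Big)
\le\beta\,\E_i\Big[\Big(\Delta_i+\frac{s_i}a\Big)e^{\lambda Z}\Big].
\end{align*}
Summing by~\eqref{eq:tensor}, we obtain
\begin{equation}\label{eq:ent}
\Ent e^{\lambda Z}\le\beta\,\E\big[(Z+\sigma^2/a)\,e^{\lambda Z}\big].
\end{equation}

\emph{Step 3: integration.} Let $H(\lambda)=\log\E e^{\lambda(Z+\sigma^2/a)}$. After division by $\E e^{\lambda Z}$, inequality~\eqref{eq:ent} reads $\lambda H'-H\le\beta H'$. Since $\lambda-\beta=g/g'$, this says that $(H/g)'\le0$. As $\lambda\downarrow0$, the ratio $H/g$ tends to $\E Z+\sigma^2/a$. Hence $H(\lambda)\le(\E Z+\sigma^2/a)(\lambda+a\psi(\lambda))$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bennett}]
Put $a=1+b$. This is positive because $0\le\E_iY_i\le b$. In each block, $\Delta_i\ge Y_i$ and $\Delta_i+Y_i\le a$, so
\[
(\Delta_i^2-a\Delta_i)-(Y_i^2-aY_i)=(\Delta_i-Y_i)(\Delta_i+Y_i-a)\le0 .
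\]
Thus $s_i\le\E_iY_i^2$ and $\E_i\Delta_i\ge0$, and Lemma~\ref{lem:block} applies to every $Z_{kj}$. By~\eqref{eq:holder} with weights $\omega_{kj}/W$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda(Z-\E Z)/W}\le\sum_{k,j}\frac{\omega_{kj}}W\,(a\,\E Z_{kj}+\sigma_{kj}^2)\,\psi(\lambda)=\frac vW\psi(\lambda).
\end{equation}
By Jensen's inequality, $v\ge0$, with equality only if $Z$ is constant. Let $v>0$. Markov's inequality gives
\[
\pP(Z\ge\E Z+u)\le\exp\big(-(\lambda u-v\psi(\lambda))/W\big).
\]
The choice $u=t$, $\lambda=\log(1+t/v)$ proves~\eqref{eq:bennett}. For~\eqref{eq:bernstein}, take $y=\sqrt{2Wt/v}$, $u=v(y+y^2/6)$ and $\lambda=y/(1+y/3)$. Comparing power series gives $\psi(\lambda)\le\frac{\lambda^2}{2(1-\lambda/3)}$, whence $\lambda u-v\psi(\lambda)\ge vy^2/2=Wt$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{pf:risk}

\begin{lemma}[Penalized suprema]\label{lem:offset}
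Let $X_1,\dots,X_n$ be i.i.d. Let $f$ range over a countable indexed family of functions with $|f|\le c$, and let $\pi_f\ge0$ be numbers. If $0<\eta\le\frac1{4c}$, then
\[
\log\E\exp\Big(\eta\sup_f\sum_{i=1}^n\big[\E f-f(X_i)-2\eta\var f-\pi_f\big]\Big)\le\eta\,\E\sup_f\sum_{i=1}^n\big[8\zeta_if(X_i)-\pi_f\big].
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may take the family finite. Put $u_f=\eta(\E f-f)$ and $s_f=\E u_f^2$. Then $\E u_f=0$ and $|u_f|\le\frac12$.

\emph{Step 1: one variable.} We claim that, for any real numbers $a_f$,
\begin{equation}\label{eq:one}
\log\E\exp\max_f(a_f-2s_f+u_f)\le\E\max_f(a_f+4u_f)=:R .
\end{equation}
Shift all $a_f$ by a constant so that $\max_f(a_f-2s_f)=0$, and let $f_0$ attain this maximum. Then $Y=\max_f(a_f-2s_f+u_f)$ satisfies $u_{f_0}\le Y\le\frac12$. Therefore
\[
e^Y\le e^{u_{f_0}}+2(Y-u_{f_0})\le1+u_{f_0}+u_{f_0}^2+2(Y-u_{f_0}),
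\]
and so $\log\E e^Y\le s_{f_0}+2\E Y$. Each of these two terms is at most $R/2$. First, $R\ge a_{f_0}=2s_{f_0}$. Second, $a_f\ge a_f-2s_f\ge4(a_f-2s_f)$, so $R\ge4\E Y$. This proves~\eqref{eq:one}.

\emph{Step 2: one variable at a time.} For $0\le i\le n$, let
\[
S_i=\max_f\Big(-n\eta\pi_f+\sum_{l\le i}\big(u_f(X_l)-2s_f\big)+4\sum_{l>i}u_f(X_l)\Big),\qquad M_i=\E_{>i}S_i,
\]
where $\E_{>i}$ integrates out $X_{i+1},\dots,X_n$. With all variables but $X_i$ fixed, \eqref{eq:one} says that $\E_i\exp(S_i-\E_iS_{i-1})\le1$. Since $M_i-M_{i-1}=\E_{>i}[S_i-\E_iS_{i-1}]$, Jensen's inequality gives $\E_ie^{M_i-M_{i-1}}\le1$. Hence $\E e^{M_i}\le\E e^{M_{i-1}}$ for every $i$, and so $\log\E e^{S_n}\le\E S_0$.

The left side is that of the lemma. For the right side, symmetrize with independent copies $X_i'$:
\[
\E S_0\le\eta\,\E\max_f\sum_i\big[4\zeta_i(f(X_i')-f(X_i))-\pi_f\big]\le2\eta\,\E\max_f\sum_i\big[4\zeta_if(X_i)-\pi_f/2\big].\qedhere
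\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
For $h\in\cH$, write $f=L_h-L_{h^*}$, $w_k=\theta_k-\theta_k^*$ and $Q_k=\E(h_k-h_k^*)^2=\langle w_k,\Sigma_kw_k\rangle$. Then $|f_k|\le c:=2\mu\tM\sqrt\Lambda$ and $\var f_k\le\mu^2Q_k$. Let $\eta=1/(4c+8\mu^2B)$, so that $2\eta\var f_k\le Q_k/(4B)$. Define
\[
V_{kj}=\sup_{h\in\cH}\sum_{i\in I_{kj}}\Big[\E f_k-f_k(z_{ki})-\frac{Q_k}{2B}\Big],\qquad V=\sum_{k,j}\frac{\omega_{kj}}{Km_k}V_{kj}.
\]
Evaluate every supremum at $\hat h$. There $P_mf\le0$, so Assumption~\ref{as:loss}(2) gives
\begin{equation}\label{eq:erm}
V\ge Pf-P_mf-\frac{P(\hat h-h^*)^2}{2B}\ge\frac12P(L_{\hat h}-L_{h^*}).
\end{equation}

Fix a block and put $S=\sum_{i\in I_{kj}}\zeta_i\phi(x_{ki})$. Lemma~\ref{lem:offset} with penalty $Q_k/(4B)$, followed by~\eqref{eq:contract}, gives
\[
\frac1\eta\log\E e^{\eta V_{kj}}\le\E\sup_{\|w\|\le2\tM}\Big(8\mu\langle w,S\rangle-\frac{n_{kj}}{4B}\langle w,\Sigma_kw\rangle\Big).
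\]
In an eigenbasis of $\Sigma_k$, the coordinates of $S$ satisfy $\E S_l^2=n_{kj}\lambda_{kl}$. Those with eigenvalue zero vanish and can be dropped. Let $d_k$ attain the minimum in the theorem. Maximizing the quadratic in a coordinate $l\le d_k$ yields at most $64\mu^2BS_l^2/(n_{kj}\lambda_{kl})$. The other coordinates together contribute at most $16\mu\tM(\sum_{l>d_k}S_l^2)^{1/2}$. Thus
\[
\frac1\eta\log\E e^{\eta V_{kj}}\le64\mu^2B\,d_k+16\mu\tM\sqrt{n_{kj}\sum_{l>d_k}\lambda_{kl}} .
\]

Apply~\eqref{eq:holder} with weights $\omega_{kj}/(Km_k\eps)$, and use $\sum_j\omega_{kj}\sqrt{n_{kj}}\le\sqrt{\chi_km_k}$. This gives
\[
\frac\eps\eta\log\E e^{\eta V/\eps}\le A:=\frac1K\sum_k\Bigg(64\mu^2B\,d_k\eps_k+16\mu\tM\sqrt{\eps_k\sum_{l>d_k}\lambda_{kl}}\Bigg).
\]
By Markov's inequality, $V\le A+\eps t/\eta$ with probability at least $1-e^{-t}$. Now use~\eqref{eq:erm}.
\end{proof}

\subsection{Proofs of the Corrected Intermediate Results}\label{pf:rest}

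\begin{proof}[Proof of Corollary~\ref{cor:tal}]
It suffices to prove~\eqref{eq:mgf} with the new $v$, and by monotone convergence we may take $\cF$ finite. Fix a block, and let $f^*$ attain $Z_{kj}$. Let $Z_{kj}^{\backslash i}$ be the maximum with the $i$-th term omitted, let $f^{(i)}$ be the first function attaining it, and put $Y_i=f_k^{(i)}(z_{ki})$. Then $Y_i\le\Delta_i\le f_k^*(z_{ki})\le1$, so $\sum_i\Delta_i\le Z_{kj}$. Since $f^{(i)}$ does not depend on $z_{ki}$, we have $\E_iY_i=0$ and $\sum_i\E_iY_i^2\le\sigma_{kj}^2$.

Let $\kappa=\frac{a^2}{4(a-1)}$. Then $\kappa\ge1$ and $\min_y(\kappa y^2-ay)=1-a$. By convexity on $[Y_i,1]$,
\[
\Delta_i^2-a\Delta_i\le\max(Y_i^2-aY_i,\;1-a)\le\kappa Y_i^2-aY_i .
\]
So Lemma~\ref{lem:block} applies with $\kappa\sigma_{kj}^2$, and~\eqref{eq:holder} finishes the proof as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Apply Corollary~\ref{cor:tal} to the functions $\frac12(\E f_k-f_k)$, with weights $\omega_{kj}/(Km_k)$, $\sigma_{kj}^2=n_{kj}r/4$ and $a=\frac54$. Then $W=\eps$ and $\sup_f(Pf-P_mf)\le2Z$. Symmetrization in each block gives $\E Z\le\cR:=\cR(\cF)$, so $v\le\frac54\cR+\frac{25}{64}r$. By~\eqref{eq:bernstein}, with probability at least $1-e^{-t}$,
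\[
2Z\le2\cR+\sqrt{10\,\eps t\cR}+\frac54\sqrt{2\eps rt}+\frac23\eps t .
\]
Finally, $\sqrt{10\,\eps t\cR}\le2\alpha\cR+\frac5{4\alpha}\eps t$ for every $\alpha>0$. For the other direction, replace $\cF$ by $-\cF$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
Put $\gamma=1/(BM)$ and $\eta=1/(8BM+4)$, so that $\eta\le\frac14$ and $2\eta\le\gamma/4$. Fix $k$ and let
\[
\delta_k(f)=\E f_k-\frac1{m_k}\sum_if_k(z_{ki}),\qquad N(r)=\sup_{T(f_k)\le r}\delta_k(f),\qquad U_k=\sup_f\big(\delta_k(f)-\gamma T(f_k)\big),
\]
with $\sup\emptyset=-\infty$. Apply Lemma~\ref{lem:offset} with $\pi_f=0$ in each block, then~\eqref{eq:holder} with weights $\omega_{kj}/\chi_k$, and then~\eqref{eq:root}. For $r\ge r_k^*$, this gives
\[
\frac{\eps_k}\eta\log\E e^{\eta N(r)/\eps_k}\le\frac8B\sqrt{r\,r_k^*}+2\eta r\le\frac{64M}Br_k^*+\frac{\gamma r}2 .
\]
Choose $\rho$ with $\eta\gamma\rho/\eps_k=\log4$. Sorting the functions by the value of $T(f_k)$ shows that
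\[
U_k\le\sup_{l\ge1}\big[N(r_k^*+l\rho)-\gamma(l-1)\rho\big].
\]
Since $\gamma/2\le M/B$, it follows that
\[
\E e^{\eta U_k/\eps_k}\le\exp\Big(\frac{65M\eta\,r_k^*}{B\eps_k}\Big)\sum_{l\ge1}4^{1-l/2}=4\exp\Big(\frac{65M\eta\,r_k^*}{B\eps_k}\Big).
\]
Now use~\eqref{eq:holder} with weights $\eps_k/(K\eps)$, and Markov's inequality. With probability at least $1-e^{-t}$,
\[
\frac1K\sum_kU_k\le\frac{65M}B\,\bar r+\frac\eps\eta(t+\log4).
\]
Because $\gamma T(f_k)\le\E f_k/M$, the left side is at least $(1-\frac1M)Pf-P_mf$ for every $f\in\cF$.
\end{proof}

\end{document}
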